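# Multi-Armed Bandit with Budget Constraint and Non-Stochastic Costs: Optimal Logarithmic Regret without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit problem with budget constraint and variable costs (MAB-BV), each pull earns a reward and uses part of a budget $B$. Ding, Qin, Zhang, and Liu (2013) proved a regret bound of $O(\ln B)$ for i.i.d. rewards and costs, and later work improved the coefficient under the same assumption. We show that the assumption can be removed with no loss in the coefficient. The outcomes may be chosen by an adaptive adversary, provided that the best arms keep a lead in cumulative reward-to-cost ratio after some unknown time $\tau$. One algorithm, knowing neither $\tau$ nor $B$, pulls any other arm $i$ at most $(1+\varepsilon)\ln B/D_i+O(E[\tau^{1+\varepsilon}])$ times in expectation, for every $\varepsilon>0$. Here $D_i$ is a lower bound on the Lai–Robbins information of the empirical distributions after time $\tau$. We prove that this coefficient is optimal, both for i.i.d. outcomes and, among algorithms that do not use $B$, for individual sequences. With unit costs, the result reduces the known $O(\ln^3T)$ regret for adversarial sequences with a gap to $O(\ln T)$.

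## Introduction

The multi-armed bandit (MAB) is the basic model of learning while acting. In applications such as real-time bidding and cloud computing, every action must also be paid for, and play ends when the money runs out. Ding et al. (2013) formalized this as the MAB-BV problem. Their main theorem states that two index algorithms, UCB-BV1 and UCB-BV2, have regret $O(\ln B)$ when the rewards and costs of each arm are i.i.d.

Two lines of later work bear on this theorem. The first keeps the i.i.d. assumption. Xia et al. (2015), Flajolet and Jaillet (2015), and Heyden et al. (2023) gave further logarithmic bounds. Watanabe et al. (2017) obtained the optimal coefficient for Bernoulli rewards and costs. Cayci, Eryilmaz, and Srikant (2020) allowed heavy tails and correlation between the reward and the cost of one pull. In practice, however, prices follow daily cycles, demand comes in bursts, and competitors react to our bids.

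The second line relaxes the assumption, but loses either the logarithmic order or the optimal coefficient. With a budget, Rangi, Franceschetti, and Tran-Thanh (2019) state bounds of order $\sqrt B$ for adversarial outcomes and $\ln^2B$ for i.i.d. outcomes. With unit costs and horizon $T$, logarithmic bounds are known for Markov rewards, given some knowledge of the chains (Tekin and Liu 2012). Bounds for corrupted rewards grow polynomially with the total corruption (Lykouris, Mirrokni, and Paes Leme 2018; Gupta, Koren, and Talwar 2019).

The closest work is that of Seldin and Slivkins (2014), also for unit costs. They introduced the *adversarial regime with a gap*, in which one arm eventually keeps a linear lead in cumulative reward, and proved regret $O(\ln^3T)$. Zimmert and Seldin (2021) obtained $O(\ln T)$ when the gap holds in expectation in every round. They left the case of a cumulative gap open for their algorithm.

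This paper shows that a cumulative gap is enough for the optimal logarithmic bound, with variable costs as well as unit costs.

- Theorem 1 bounds the number of pulls of inferior arms at every budget, with no statistical assumption on the outcomes.
- Corollary 1 shows that the best coefficient for i.i.d. outcomes is also attained on every sequence whose empirical distributions converge, however slowly. It changes only slightly if a small fraction of all rounds is corrupted.
- Theorem 2 turns these counts into bounds on the reward lost on an individual sequence.
- Theorem 3 gives matching lower bounds on the counts, including a Lai–Robbins bound for individual sequences.

Several ingredients are borrowed. Comparing challengers with a leader goes back to Lai and Robbins (1985). Our information quantity is the dual form of Honda and Takemura (2010), and our test is a betting test in the sense of Waudby-Smith and Ramdas (2024). A recent preprint (arXiv:2612.15875) builds optimal policies for stochastic bandits from e-values on fresh blocks. Random sampling within epochs, with old observations discarded, is used by Gupta, Koren, and Talwar (2019). What we add is a schedule on which random samples reflect the whole past, while tests that share no data together use no more samples than the Lai–Robbins bound allows.

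## Problem Setup

There are $K\ge2$ arms. In round $t$ the environment fixes an outcome $x_{i,t}=(r_{i,t},c_{i,t})\in[0,1]\times[c_0,1]$ for every arm $i$. The learner then pulls an arm $a_t$ and sees only $x_{a_t,t}$. The environment may use the entire past, but not the learner's current or future random draws. If all outcomes are fixed in advance, we call them a *table*.

The cost floor $c_0\in[0,1]$ is known. The value $c_0=0$ is always valid and covers the MAB-BV model. The value $c_0=1$ gives the classical MAB.

Let $t_B$ be the last round at which the total cost is at most $B$. The learner earns $G(B)=\sum_{t\le t_B}r_{a_t,t}$. We write $N_i(B)$ for the number of pulls of arm $i$ in the first $t_B+1$ rounds. An algorithm is *budget-free* if its choices do not depend on $B$. We regard such an algorithm as running forever, with $B$ only deciding where the run is cut.

**Information.** For a distribution $\nu$ of outcomes with means $\mu^r$ and $\mu^c>0$, put $\rho(\nu)=\mu^r/\mu^c$. For $\rho\ge0$ with $c_0\rho<1$, define

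$$D(\nu,\rho)=\max_{0\le v\le 1/(1-c_0\rho)}\int\ln\big(1+v(\rho c-r)\big)\,d\nu. \tag{1}$$

This vanishes if $\rho\le\rho(\nu)$. If $\Delta=\rho-\rho(\nu)>0$, then

$$\frac{\mu^c\Delta^2}{4\rho(1+\rho)}\le D(\nu,\rho)\le\frac{\Delta}{1-c_0\rho}. \tag{2}$$

The upper bound follows from $\ln(1+y)\le y$. For the lower bound, take $v=\Delta/(2\rho(1+\rho))\le1/2$. Then use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $\int(\rho c-r)^2d\nu\le\rho(1+\rho)\mu^c$.

**Settling time.** Let $\nu_i(t)$ be the empirical distribution of $x_{i,1},\dots,x_{i,t}$, observed or not. Let $\bar c_i(t)$ be its mean cost, and put $\rho_i(t)=\rho(\nu_i(t))$.

Fix a nonempty set $S$ of arms, a number $\lambda\in(0,1]$, and numbers $D_i>0$ for $i\notin S$. The *settling time* $\tau\in\{1,2,\dots,\infty\}$ is the smallest time such that, for all $t\ge\tau$,

$$\begin{aligned}&\bar c_i(t)\ge\lambda\ \text{ and }\ c_0\rho_i(t)\le1-\lambda&&\text{for all } i,\\ &D(\nu_i(t),\rho_k(t))\ge D_i&&\text{for all } k\in S,\ i\notin S.\end{aligned} \tag{3}$$

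It may be random and need not be a stopping time. The algorithm knows none of $S,\lambda,D_i,\tau$.

**Instances and benchmarks.** An *instance* is a tuple $(\nu_1,\dots,\nu_K)$ with mean costs $\mu_i^c>0$ and $c_0\rho^*<1$, where $\rho^*=\max_i\rho(\nu_i)$. Put

$$\Delta_i=\rho^*-\rho(\nu_i),\qquad g_i=\mu_i^c\Delta_i,\qquad D_i^*=D(\nu_i,\rho^*),\qquad H=\sum_{i:\Delta_i>0}\frac{g_i}{D_i^*}.$$

A table *converges* to the instance if $\nu_i(t)\to\nu_i$ weakly for every $i$. Periodic tables have such limits, as does almost every path of a stationary ergodic process.

For i.i.d. outcomes we use the regret of Ding et al., namely $R^*(B)-E[G(B)]$, where $R^*(B)$ is the value of the optimal policy that knows the instance. On a table we compare with $G_k(B)$, the reward from always pulling the best arm $k$.

## Algorithm

The algorithm, RC-BV (randomized challenges), works in cycles. Cycle $n\ge1$ consists of the rounds in $(T_n,T_{n+1}]$, where $T_n=K2^{n^2}$. It opens with $J_n=\lfloor\sqrt n\rfloor$ *windows*

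$$W_{n,j}=\big(T_n(n+1)^{j-1},\ T_n(n+1)^j\big],\qquad j=1,\dots,J_n.$$

They fit in the cycle because $(n+1)^{J_n}\le4^n$. The remaining parameters are

$$m_{n,j}=\sqrt n\,j^4,\qquad p_{n,j}=\frac{m_{n,j}}{|W_{n,j}|},\qquad h_n=(2n+4)\ln2+J_n\ln(4n^4),$$

$$\Theta_n=\Big\{(u,v)\in\{0,\tfrac1n,\tfrac2n,\dots,n\}^2:\ 1+uc_0-v>0\Big\}.$$

Note that $p_{n,j}\le1/K$, $\sum_jm_{n,j}\le n^3$, and $|\Theta_n|\le4n^4$. Write $f_{u,v}(r,c)=\ln(1+uc-vr)$. In the algorithm, a ratio with zero denominator is read as $0$.

**Algorithm 1 (RC-BV).** Set the leader $L_1=1$ and pull it in the first $T_1$ rounds. For $n=1,2,\dots$:

1. Make every arm $i\ne L_n$ active, with score $Z_i=0$.
2. For $j=1,\dots,J_n$:
   - In each round $t\in W_{n,j}$, draw a fresh $\xi_t\in\{0,\dots,K\}$ with $P(\xi_t=i)=p_{n,j}$ for every arm $i$. If $\xi_t$ is an active arm, pull it, and call this pull a *probe*. Otherwise pull $L_n$.
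   - Let $\theta$ be the total reward collected in the window divided by the total cost paid in it.
   - For each active arm $i$, add to $Z_i$ the quantity
   $$\max_{(u,v)\in\Theta_n:\ u\le\theta v}\ \sum_{t\in W_{n,j}:\ a_t=i}f_{u,v}(x_{i,t}),$$
   and deactivate $i$ if $Z_i\ge h_n$.
3. Give $L_n$ the estimate $\theta$ from the last window. Give each arm that is still active the reward-to-cost ratio of its probes in that window. Let $L_{n+1}$ be an arm with the largest estimate, and pull it for the rest of the cycle.

Two features of the schedule matter.

- When a window ends, it makes up a fraction $n/(n+1)$ of all rounds so far. Probes therefore sample approximately from the cumulative distribution $\nu_i(t)$, however the outcomes are arranged in time.
- A single test has error probability of order $T_n/T_{n+1}$, which is much larger than $1/T_n$. This suffices because a good leader is almost never lost, and a bad leader stays only if the test errs in every cycle. The thresholds of the cycles up to time $t$ add up to $(1+o(1))\ln t$.

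## Regret Analysis

The i.i.d. analysis does not carry over, for three reasons. The observations of an arm have no common distribution. The ratio to be beaten changes with time and may depend on the learner's actions. Finally, Wald's identity no longer links the budget, the number of rounds, and the reward. We first relate regret to numbers of pulls, and then study the leader, the probes, and the stopping time.

### Reward of the Benchmark

Part (a) of the next lemma is standard and refines Lemma 1 of Ding et al.

**Lemma 1.** *(a) For i.i.d. outcomes, every algorithm satisfies*
$$\Big|R^*(B)-E[G(B)]-\sum_ig_iE[N_i(B)]\Big|\le\rho^*+1.$$

*(b) On a table with $r_{k,t}\le\ell c_{k,t}$ for all $t$, we have $G_k(B)-G(B)\le(1+\ell)N+1$, where $N=\sum_{i\ne k}N_i(B)$.*

*Proof.* (a) The stopping time $t_B+1$ has finite mean, since all mean costs are positive. By Wald's identity, the expected reward up to this time equals $\rho^*$ times the expected cost, minus $\sum_ig_iE[N_i(B)]$. The cost lies in $(B,B+1]$, and the last reward lies in $[0,1]$. Hence, for every algorithm,
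$$E[G(B)]+\sum_ig_iE[N_i(B)]\in[\rho^*B-1,\ \rho^*(B+1)].$$
The value $R^*(B)$ lies in the same interval, because $g_i\ge0$ with equality for a best arm.

(b) Up to round $t_B$, the two rewards differ by at most $N$. The costs of arm $k$ in the first $t_B+1$ rounds add up to more than $B-N$. After round $t_B$, always pulling $k$ therefore earns at most $1+\ell N$. □

### Accuracy of a Cycle

From here through Theorem 1, fix $S,\lambda,(D_i)$ and $\varepsilon\in(0,1)$. We may assume that some arm lies outside $S$ and that $E[\tau^{1+\varepsilon}]<\infty$. Constants $C$ and $n_0$ depend only on $K,\lambda,\min_iD_i,\varepsilon$. Each $o(1)$ is bounded by a deterministic sequence that depends only on these parameters and tends to zero as $n\to\infty$.

By (2) and (3), for $t\ge\tau$, $k\in S$, and $i\notin S$,

$$\rho_k(t)\le1/\lambda,\qquad \rho_k(t)-\rho_i(t)\ge\lambda D_i. \tag{4}$$

In particular, $D_i\le\lambda^{-2}$.

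Let $\|f\|$ denote the supremum norm. If a window $W$ of cycle $n$ ends at time $t$, then $|W|=tn/(n+1)$, so

$$\Big|\frac1{|W|}\sum_{s\in W}f(x_{i,s})-\int f\,d\nu_i(t)\Big|\le\frac{2\|f\|}{n+1}. \tag{5}$$

**Lemma 2.** *Fix an arm $i$, a bounded function $f$, and a window $W_{n,j}$ ending at $t$. With probability at least $1-2\exp(-n^{-1/4}m_{n,j}/4)$,*

$$\Big|\frac1{m_{n,j}}\sum_{s\in W_{n,j}}I(\xi_s=i)f(x_{i,s})-\int f\,d\nu_i(t)\Big|\le3\|f\|n^{-1/8}. \tag{6}$$

*Proof.* Assume $\|f\|=1$, drop the indices $n,j$, and write $f_s=f(x_{i,s})$. Let $|z|\le1$. Given the past and the outcomes of round $s$, the mean of $\exp(zI(\xi_s=i)f_s)$ is
$$1+p(e^{zf_s}-1)\le\exp(pzf_s+pz^2).$$
Thus $\exp\big(z\sum_s(I(\xi_s=i)-p)f_s\big)$ has mean at most $e^{z^2m}$. Markov's inequality with $z=\pm\delta/2$ shows that the sum exceeds $\delta m$ in absolute value with probability at most $2e^{-\delta^2m/4}$. Take $\delta=n^{-1/8}$ and apply (5). □

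Call cycle $n$ *good* if:

- (G1) $n\ge n_0$ and $\tau\le T_n$;
- (G2) at most $T_n$ rounds in its windows have $\xi_t\ne0$;
- (G3) in its last window, (6) holds for every arm, with $f=r$ and with $f=c$.

We take $n_0$ large enough for the finitely many requirements below. Let $\beta_n$ be the probability that cycle $n$ is not good.

**Lemma 3.** *(a) $\sum_nT_{n+2}\beta_n\le CE[\tau^{1+\varepsilon}]$.*

*(b) In a good cycle, a window ending at $t$ has $\theta=\rho_{L_n}(t)+o(1)$, and its average cost per round is at least $\lambda-o(1)$.*

*(c) In a good cycle, if $L_n\in S$ or some arm of $S$ is still active in step 3, then $L_{n+1}\in S$.*

*Proof.* (a) We have $T_{n+2}=2^{4n+4}T_n\le CT_n^{1+\varepsilon}$, and the $T_n$ grow at least geometrically. Failures of (G1) therefore contribute at most
$$C+E\sum_{n:T_n<\tau}T_{n+2}\le CE[\tau^{1+\varepsilon}].$$

The count in (G2) is a sum of independent Bernoulli variables with total mean at most $Kn^3$. It exceeds $T_n$ with probability at most $\exp(2Kn^3-T_n)$. Since $m_{n,J_n}\ge n^{5/2}/16$, Lemma 2 shows that (G3) fails with probability at most $4K\exp(-n^{9/4}/64)$. Both bounds remain summable after multiplication by $T_{n+2}=K2^{(n+2)^2}$.

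(b) By (G2), the totals collected in a window $W$ differ from the totals of arm $L_n$ over $W$ by at most $T_n\le|W|/n$. Now use (5) and $\bar c_{L_n}(t)\ge\lambda$.

(c) Let the last window end at $t$. By (b), (G3), and (3), every arm $i$ considered in step 3 has estimate $\rho_i(t)+o(1)$. By (4), any such arm in $S$ beats all those outside $S$. □

### Time Spent under a Wrong Leader

Put $q_n=P(L_n\notin S)$. The leader $L_n$ is replaced by $L_{n+1}$ before time $T_{n+1}$. The next lemma therefore bounds the expected number of rounds with a leader outside $S$, over the entire infinite run.

**Lemma 4.** $\sum_nT_{n+1}q_n\le CE[\tau^{1+\varepsilon}]$.

*Proof.* Fix $k\in S$ and a cycle $n$. Consider a fixed sequence $(u_j,v_j)_{j\le J_n}$ in $\Theta_n$. For $s\in W_{n,j}$, put $y_s=u_jc_{k,s}-v_jr_{k,s}>-1$ and $p_s=p_{n,j}$. Over the windows of the cycle, the process

$$\prod_{T_n<s\le t}\big(1+I(\xi_s=k)y_s\big)e^{-p_sy_s} \tag{7}$$

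is a nonnegative supermartingale starting at $1$, because $1+py\le e^{py}$.

Let $\Omega_n$ be the event that (7) reaches $e^{h_n}$ for at least one sequence of pairs. By Ville's maximal inequality and a union bound, its probability given the first $T_n$ rounds is at most
$$(4n^4)^{J_n}e^{-h_n}=2^{-2n-4}.$$

Suppose that cycle $n$ is good and $L_{n+1}\notin S$. By Lemma 3(c), $L_n\notin S$ and arm $k$ was deactivated. By (4), (5), and Lemma 3(b), every window $W$ of the cycle satisfies
$$\theta\sum_{s\in W}c_{k,s}\le\sum_{s\in W}r_{k,s}.$$
So any pair with $u\le\theta v$ has $\sum_{s\in W}y_s\le0$.

Now take the pairs that attained the maxima in the score of arm $k$, completed arbitrarily after its deactivation. At the moment of deactivation, (7) is at least $e^{Z_k}\ge e^{h_n}$. Hence $\Omega_n$ occurs.

Since $L_n$ is known at time $T_n$, it follows that
$$q_{n+1}\le\beta_n+2^{-2n-4}q_n.$$
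As $T_{n+2}=2^{2n+3}T_{n+1}$, this gives $T_{n+2}q_{n+1}\le T_{n+2}\beta_n+\frac12T_{n+1}q_n$. Iterating and summing,
$$\sum_nT_{n+1}q_n\le2T_2+2\sum_nT_{n+2}\beta_n.$$
Lemma 3(a) completes the proof. □

### Probes and Stopping Time of RC-BV

Let $M_{i,n}$ be the sum of $m_{n,j}$ over the windows of cycle $n$ in which arm $i$ is active. Whether an arm is active is known when a window starts. So $E[M_{i,n}]$ is the expected number of probes of arm $i$ in the cycle.

**Lemma 5.** *For $i\notin S$,*
$$E[M_{i,n}]\le\frac{2n\ln2}{(1-\varepsilon)D_i}+Cn^{9/10}+n^3(\beta_n+q_n).$$

*Proof.* Consider the convex set
$$U=\{(u,v)\in[0,2\lambda^{-2}]^2:\ 1+uc_0-v\ge\varepsilon/4\}.$$
On $U$, the functions $f_{u,v}$ are uniformly bounded and uniformly Lipschitz in $(u,v)$. Since $m_{n,j}\ge\sqrt n$, Lemma 2 gives (6) for arm $i$, all windows of the cycle, and all $f_{u,v}$ with $(u,v)\in\Theta_n\cap U$, except with probability
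$$\gamma_n\le8n^5\exp(-n^{1/4}/4).$$

Suppose that these inequalities hold, the cycle is good, and $L_n\in S$. Take a window ending at $t$ in which $i$ is active, and put $\rho=\rho_{L_n}(t)$. Let $v^*$ attain $D(\nu_i(t),\rho)\ge D_i$. By (3), $v^*\le1/\lambda$.

Put $v^\circ=(1-\varepsilon/2)v^*$ and $u^\circ=\rho v^\circ$. The objective in (1) is concave and vanishes at $0$. Hence
$$\int f_{u^\circ,v^\circ}\,d\nu_i(t)\ge(1-\varepsilon/2)D_i.$$
Also $1+u^\circ c_0-v^\circ\ge\varepsilon/2$.

Round this pair to $v=\lfloor nv^\circ\rfloor/n$ and $u=\lfloor n\theta v\rfloor/n$. By Lemma 3(b), $(u,v)$ is within $o(1)$ of $(u^\circ,v^\circ)$. It therefore lies in $\Theta_n\cap U$, and it satisfies $u\le\theta v$. By (6), the window raises $Z_i$ by at least
$$m_{n,j}\big((1-\varepsilon/2)D_i-o(1)\big)\ge(1-\varepsilon)D_i\,m_{n,j}.$$

If $j$ is the last window in which $i$ is active, we obtain
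$$\sum_{l<j}m_{n,l}<\frac{h_n}{(1-\varepsilon)D_i}\le Cn.$$
The left side is at least $\sqrt n(j-1)^5/5$. So $j\le Cn^{1/10}$ and $m_{n,j}\le Cn^{9/10}$. Since $h_n\le2n\ln2+Cn^{9/10}$, the first two terms of the lemma bound $M_{i,n}$ in this case.

The remaining cases have probability at most $\beta_n+q_n+\gamma_n$. There we use $M_{i,n}\le n^3$ and $n^3\gamma_n\le C$. □

Let $n_B=\min\{n:T_n\ge B\}$. For $B\ge2$ we have $n_B\le1+\sqrt{\log_2B}$.

**Lemma 6.** *The expected number of probes of arm $i$ that occur after cycle $n_B$ and count toward $N_i(B)$ is at most $CE[\tau^{1+\varepsilon}]$.*

*Proof.* Suppose that a cycle $n\ge n_B$ is good. Its first window has $nT_n$ rounds. By Lemma 3(b), they cost at least $nT_n(\lambda-o(1))>T_n\ge B$.

The budget therefore survives cycle $n$ with probability at most $\beta_n$. Survival is known when that cycle ends, so cycle $n+1$ contributes at most $(n+1)^3\beta_n\le T_{n+2}\beta_n$ probes in expectation. Sum over $n$ and use Lemma 3(a). □

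### Regret Bounds for RC-BV

**Theorem 1.** *Fix $S$, $\lambda$, $(D_i)_{i\notin S}$, and $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $K,\lambda,\min_iD_i,\varepsilon$, such that in every environment, for every $B\ge2$ and every $i\notin S$, RC-BV satisfies*

$$E[N_i(B)]\le(1+\varepsilon)\frac{\ln B}{D_i}+C\,E[\tau^{1+\varepsilon}]. \tag{8}$$

*Proof.* Arm $i$ is pulled either as the leader or as a probe. Lemma 4 bounds the pulls as leader, and Lemma 6 bounds the probes after cycle $n_B$.

For the other probes, sum Lemma 5 over $n\le n_B$. We have
$$\sum_{n\le n_B}2n\ln2\le\ln B+C\sqrt{\ln B}.$$
Since $n^3\le T_{n+1}$, Lemmas 3 and 4 bound $\sum_nn^3(\beta_n+q_n)$. Altogether,
$$E[N_i(B)]\le\frac{\ln B}{(1-\varepsilon)D_i}+C(\ln B)^{19/20}+CE[\tau^{1+\varepsilon}].$$

Apply this with $\varepsilon/4$ in place of $\varepsilon$. The first term is then at most $(1+\varepsilon/2)\ln B/D_i$. Because $D_i\le\lambda^{-2}$, the second is at most $(\varepsilon/2)\ln B/D_i+C$. □

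The algorithm does not depend on $S$, $\lambda$, $(D_i)$, or $\varepsilon$, so (8) holds for all choices at once.

**Corollary 1.** *Fix an instance and an arm $i$ with $\Delta_i>0$.*

*(a) On every table converging to the instance, $\limsup_{B\to\infty}E[N_i(B)]/\ln B\le1/D_i^*$.*

*(b) For each $\varepsilon\in(0,1)$ there are $\kappa>0$ and $C$, depending only on the instance and $\varepsilon$, with the following property. Let the outcomes be drawn i.i.d., and let an adaptive adversary rewrite at most $\Gamma+\kappa t$ of the first $t$ rounds, for every $t$. Then, for $B\ge2$,*
$$E[N_i(B)]\le(1+\varepsilon)\frac{\ln B}{D_i^*}+C(1+\Gamma)^{1+\varepsilon}.$$

*(c) For i.i.d. outcomes, $R^*(B)-E[G(B)]\le(H+o(1))\ln B$.*

*Proof.* Let $S$ be the set of best arms. Choose $\lambda$ with $\mu_l^c>\lambda$ for all $l$ and $c_0\rho^*<1-\lambda$. For $l\notin S$, put $D_l=D_l^*/(1+\varepsilon/3)$.

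By slightly shrinking first the maximizer in (1) and then $\rho^*$, we find $\rho'_l<\rho^*$ and $v_l<1/(1-c_0\rho'_l)$ such that
$$f_l=\ln\big(1+v_l(\rho'_lc-r)\big)\quad\text{satisfies}\quad\int f_l\,d\nu_l>D_l.$$
The function $f_l$ is bounded and continuous. Moreover, $D(\nu,\rho)\ge\int f_l\,d\nu$ whenever $\rho\ge\rho_l'$ and $c_0\rho<1$.

Consider the time averages of $r$ and $c$ for every arm, and of $f_l$ for every $l\notin S$. There is $\delta>0$ such that (3) holds whenever all these averages are within $\delta$ of their means under the instance. On a convergent table, $\tau$ is therefore finite. Apply Theorem 1 with $\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$. Letting $\varepsilon\to0$ proves (a).

For (b), let $F$ bound all these functions. Let $\tau_0$ be the time from which the uncorrupted averages stay within $\delta/2$ of their means. By Hoeffding's inequality, $\tau_0$ has an exponential tail. Rewriting moves each average at time $t$ by at most $2F(\Gamma/t+\kappa)$. With $\kappa=\delta/(8F)$, we get $\tau\le\tau_0+\lceil8F\Gamma/\delta\rceil$, and Theorem 1 applies.

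Part (c) follows from (b), with no rewriting, and Lemma 1(a). □

On a table, the comparison of rewards needs care. A long run of free rewards can make $G_k$ jump by much more than $\ln B$ at a single budget. We either exclude such runs or average over the budget.

**Theorem 2.** *(a) Consider a table with $\liminf_t\bar c_i(t)>0$ for all $i$. Suppose that some arm $k$ has $\liminf_t(\rho_k(t)-\rho_i(t))>0$ for all $i\ne k$, and that $r_{k,t}\le\ell c_{k,t}$ for some $\ell$ and all $t$. Then RC-BV with $c_0=0$ satisfies*
$$G_k(B)-E[G(B)]\le O(\ln B).$$

*(b) On every table converging to an instance with a unique best arm $k$,*
$$\frac1B\int_B^{2B}\big(G_k(b)-E[G(b)]\big)\,db\le(H+o(1))\ln B.$$

*Proof.* (a) By the lower bound in (2), $\tau$ is finite for $S=\{k\}$ and sufficiently small $\lambda$ and $D_i$. Combine Theorem 1 with Lemma 1(b).

(b) Choose $S$, $\lambda$, and $D_i$ as in Corollary 1, so that $\tau$ is finite. Constants may now depend on the table. Convergence gives $G_k(b)=\rho^*b+o(b)$. Extend $G_k$ by setting $G_k(b)=\rho^*b$ for $b<0$.

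For large $B$, put $t_0=T_{n_B-1}<B$ and
$$X=\sum_{t\le t_0}(c_{a_t,t}-c_{k,t}),\qquad Y=\sum_{t\le t_0}(r_{k,t}-r_{a_t,t}).$$
Let $N'$ be the number of pulls of arms other than $k$ in $(t_0,t_{2B}+1]$, capped at $3B$. Since $n_{2B}\le n_B+1$, Lemmas 3–6 give $E[N']=O(\sqrt{\ln B})$. Theorem 1 gives $E|X|=O(\ln B)$.

Put $V=X+N'$, so that $|V|\le4B$. For every $b\in[B,2B]$,

$$G_k(b-V)\le G(b)+Y+N'. \tag{9}$$

Indeed, if the cap is reached, the left side is nonpositive and the right side is positive. Otherwise $\sum_{t\le t_b+1}c_{k,t}>b-V$. The left side is then at most $\sum_{t\le t_b}r_{k,t}$, which is at most the right side.

Next, $\sup_{|b|\le6B}|G_k(b)-\rho^*b|=o(B)$. Hence
$$\frac1B\int_B^{2B}\big(G_k(b)-G_k(b-V)\big)db=\frac1B\int_0^V\big(G_k(2B-z)-G_k(B-z)\big)dz\le\rho^*V+o(1)|V|,$$
with a deterministic $o(1)$. Together with (9), this bounds the averaged regret by $E[Y+\rho^*X]+o(\ln B)$.

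Finally, $Y+\rho^*X=\sum_{t\le t_0}z_{a_t,t}$, where
$$z_{i,t}=(r_{k,t}-\rho^*c_{k,t})-(r_{i,t}-\rho^*c_{i,t}).$$
Pulls of arm $k$ contribute zero. By Lemma 4, pulls of a wrong leader contribute $O(1)$ in expectation.

Given that $i$ is active in $W_{n,j}$, its probes there contribute, in expectation, $m_{n,j}$ times the window average of $z_{i,t}$. By (5), this average tends to $g_i$ as $n\to\infty$, uniformly in $j$. The time $t_0$ is the end of a cycle, so no window is cut. Summing Lemma 5 now gives
$$E[Y+\rho^*X]\le\sum_{i\ne k}\frac{g_i\ln B}{(1-\varepsilon)D_i}+o(\ln B).$$
Let $\varepsilon\to0$. □

### Lower Bounds

Part (a) below is the argument of Lai and Robbins (1985) and Burnetas and Katehakis (1996), adapted to budgets. It shows that the leading coefficient in (8) cannot be reduced.

Part (b) needs a further idea. A guarantee on each table need not survive averaging over tables. Indeed, on *almost every* i.i.d. path, regret can be made to grow arbitrarily slowly (Cowan and Katehakis 2020). We use a planted distribution, a device familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan 2008).

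Call an algorithm *consistent* in an environment if $E[N_l(B)]\le B^{o(1)}$ for every arm $l$ with $\Delta_l>0$.

**Theorem 3.** *Fix an instance and an arm $i$ with $\Delta_i>0$. The bound*
$$\liminf_{B\to\infty}\frac{E[N_i(B)]}{\ln B}\ge\frac1{D_i^*}$$
*holds in each of the following cases.*

*(a) The algorithm, which may use $B$, is consistent in every i.i.d. environment. The bound then holds for i.i.d. outcomes from the instance.*

*(b) The algorithm is budget-free and consistent on every convergent table. The bound then holds on almost every table drawn i.i.d. from the instance, with the expectation taken only over the algorithm's randomness.*

*Proof.* **An alternative distribution.** Put $y=\rho^*c-r$ and $\bar v=1/(1-c_0\rho^*)$. Let $v$ attain $D_i^*$. Since $D_i^*>0$, we have $v>0$, and $1+vy>0$ almost surely under $\nu_i$. The first-order condition gives $\int y/(1+vy)\,d\nu_i\ge0$, with equality if $v<\bar v$. Hence
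$$w:=\int\frac{d\nu_i}{1+vy}=1-v\int\frac{y\,d\nu_i}{1+vy}\le1,$$
again with equality if $v<\bar v$.

Thus $\nu^\circ=(1+vy)^{-1}\nu_i+(1-w)\delta_{(1,c_0)}$ is a probability distribution, and
$$\int y\,d\nu^\circ=(1-w)(1/v-1/\bar v)=0.$$
For $\gamma\in(0,1)$, put $\nu'=(1-\gamma)\nu^\circ+\gamma\delta_{(1,c_0)}$. Then $\int y\,d\nu'<0$, and
$$\mathrm{KL}(\nu_i,\nu')\le D':=D_i^*-\ln(1-\gamma).$$

Moreover, $\nu'$ dominates a positive multiple of $\nu_i$. So the nonnegative function $c-c_0r$ has positive mean under $\nu'$. Replacing $\nu_i$ by $\nu'$ therefore gives a valid instance, in which $i$ is the unique best arm.

**A planted table.** Let $\omega$ be the algorithm's random seed. Let $P$ and $P'$ be the laws of the seed and an independent i.i.d. table under the original and the new instance, with independent arms.

Define a third law $Q$ as follows. Run the algorithm under $P$, and then replace every *unobserved* outcome of arm $i$ by an independent draw from $\nu'$. This leaves the run unchanged.

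Let $n_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. Let $\Lambda_T$ be the sum of $\ln(d\nu_i/d\nu')$ over the outcomes of those pulls. On the seed and the first $T$ rounds, $dQ/dP'=e^{\Lambda_T}$. For $\eta\in(0,1/2)$, put
$$A_T=\big\{n_i(T)\le(1-2\eta)\ln T/D',\ \ \Lambda_T\le(1-\eta)\ln T\big\}.$$

Under $P$, the successive observations of arm $i$ form an initial segment of an i.i.d. sequence with law $\nu_i$. By the strong law, almost surely the first condition in $A_T$ implies the second for all large $T$. Note also that the first $\lfloor B\rfloor$ rounds always fit in the budget.

**Proof of (a).** Take $T=\lfloor B\rfloor$. For large $T$, the event $A_T$ forces at least $T/2$ pulls of arms other than $i$. Consistency under $P'$ gives $P'(A_T)\le T^{-1+o(1)}$. Hence
$$P(A_T)=Q(A_T)\le T^{1-\eta}P'(A_T)\to0.$$
So $n_i(T)>(1-2\eta)\ln T/D'$ with probability tending to one. Let $\eta,\gamma\to0$.

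**Proof of (b).** Under $P$, almost every table converges to the original instance. On such a table, consistency and Markov's inequality show that the probabilities of $\{n_i(2^l)>2^{l/2}\}$ are summable. Thus $n_i(T)=o(T)$ almost surely under $P$, and hence also under $Q$.

Under $Q$, the outcomes of arm $i$ therefore agree with an i.i.d. sequence from $\nu'$ outside a set of density zero. So the planted table almost surely converges to the *new* instance.

For a table $x$, let $\pi_T(x)$ be the probability of $A_T$ when the algorithm runs on $x$ with a fresh seed. It depends only on the first $T$ rounds of $x$. Consistency on the planted table shows that, $Q$-almost surely,

$$\pi_T(x)\le T^{-1+\eta/2}\quad\text{for all large }T. \tag{10}$$

On the other hand, the seed and the table are independent under $P'$. Therefore
$$Q\big(A_T,\ \pi_T\le T^{-1+\eta/2}\big)\le T^{1-\eta}\,E_{P'}\big[\pi_T\,I(\pi_T\le T^{-1+\eta/2})\big]\le T^{-\eta/2}.$$
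This is summable along $T=2^l$. By the Borel–Cantelli lemma and (10), only finitely many $A_{2^l}$ occur, $Q$-almost surely.

These events depend only on the run, so the same holds under $P$. Since $n_i$ is nondecreasing,
$$\liminf_{T\to\infty} \frac{n_i(T)}{\ln T}\ge\frac{1-2\eta}{D'}\qquad P\text{-almost surely}.$$
Let $\eta,\gamma\to0$ along sequences. Fubini's theorem and Fatou's lemma over the seed finish the proof. □

## Discussions

**The i.i.d. case.** By Theorem 3(a) and Lemma 1(a), the coefficient $H$ in Corollary 1(c) is optimal. By (2),
$$H\le\sum_{i:\Delta_i>0}\frac{4\rho^*(1+\rho^*)}{\Delta_i}.$$
For comparison, the coefficient in the theorem of Ding et al. is at least $\rho^*\sum_{i:\Delta_i>0}(2+2/\lambda+\Delta_i)^2/(\lambda\Delta_i)^2$, where $\lambda\le\min_i\mu_i^c$. For us the i.i.d. case serves as a yardstick: it shows that the added generality costs nothing in the leading term.

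**Fixed costs.** With unit costs, an integer budget $T$ is a time horizon, and Theorem 2(a) applies with $\ell=1$. When $c_0=1$, formula (1) is the Honda–Takemura expression for the usual information of a bounded arm.

**Corollary 2.** *Suppose that all costs equal $1$.*

*(a) If the average reward of one arm eventually exceeds that of every other arm by a fixed margin, RC-BV with $c_0=0$ has regret $O(\ln T)$ against that arm.*

*(b) If the table converges to an instance with a unique best arm of mean less than $1$, RC-BV with $c_0=1$ has regret at most $\big(\sum_{i:\Delta_i>0}\Delta_i/D_i^*+o(1)\big)\ln T$ against that arm.*

Part (b) needs no averaging over horizons. In the proof of Theorem 2(b) we now have $X=0$, and the regret at horizon $B=T$ is at most $E[Y+N']$. Part (a) improves the $O(\ln^3T)$ bound of Seldin and Slivkins (2014) to the optimal order.

**Randomization is necessary.** Consider a deterministic budget-free algorithm, such as UCB-BV1 or UCB-BV2. Give it unit costs and constant rewards $1/2$ and $1/4$. If its regret is sublinear, it pulls the second arm on a set of density zero. Change all unobserved rewards of that arm to $3/4$. The run is unchanged and the table still converges, but the regret is now linear.

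**The role of $\tau$.** The exponent of $\tau$ in (8) cannot be less than $1$. Let two arms be identical for $s$ rounds, and afterwards make the arm with more expected pulls the worse one. Then $\tau=O(s)$, while that arm has $E[N_i(s)]\ge s/2$.

Theorem 3(b) also needs the algorithm to be budget-free. An algorithm that knows $B$ can try each arm for a block whose length grows very slowly with $B$, and then commit. It eventually succeeds on each convergent table, but by Theorem 3(a) it cannot satisfy a uniform bound such as (8).

**Limitations.** The constant in (8) includes $T_{n_0+2}$ and is very large, so we do not claim an improvement over explicit i.i.d. bounds at moderate budgets. Outside the i.i.d. model, our benchmark is the best fixed arm. Unlike the unit-cost algorithm of Seldin and Slivkins, RC-BV has no guarantee when no arm or set of arms keeps a lead.

## Conclusions and Future Work

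Logarithmic regret in the MAB-BV problem does not depend on independence, stationarity, or mixing. A lasting lead in cumulative reward-to-cost ratio is enough. The optimal number of pulls of an inferior arm is then governed by the same information quantity as in the i.i.d. case.

Three questions remain. First, can the additive term in (8) be made linear in $\tau$ and polynomial in the other parameters? Second, when the empirical distributions oscillate, can an algorithm gain by probing at the most informative times? Third, does a similar result hold with several budgets, where the benchmark is a mixture of arms?

## References

Achlioptas, D., and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. In *FOCS*.

arXiv:2612.15875. 2026. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. Preprint.

Burnetas, A., and Katehakis, M. 1996. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17(2):122–142.

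Cayci, S.; Eryilmaz, A.; and Srikant, R. 2020. Budget-constrained bandits over general cost and reward distributions. In *AISTATS*.

Cowan, W., and Katehakis, M. 2020. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences* 34(3).

Ding, W.; Qin, T.; Zhang, X.-D.; and Liu, T.-Y. 2013. Multi-armed bandit with budget constraint and variable costs. In *AAAI*.

Flajolet, A., and Jaillet, P. 2015. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

Gupta, A.; Koren, T.; and Talwar, K. 2019. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*.

Heyden, M.; Arzamasov, V.; Fouché, E.; and Böhm, K. 2023. Budgeted multi-armed bandits with asymmetric confidence intervals. arXiv:2306.07071.

Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

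Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Lykouris, T.; Mirrokni, V.; and Paes Leme, R. 2018. Stochastic bandits robust to adversarial corruptions. In *STOC*.

Rangi, A.; Franceschetti, M.; and Tran-Thanh, L. 2019. Unifying the stochastic and the adversarial bandits with knapsack. In *IJCAI*.

Seldin, Y., and Slivkins, A. 2014. One practical algorithm for both stochastic and adversarial bandits. In *ICML*.

Tekin, C., and Liu, M. 2012. Online learning of rested and restless bandits. *IEEE Transactions on Information Theory* 58(8):5588–5611.

Watanabe, R.; Komiyama, J.; Nakamura, A.; and Kudo, M. 2017. KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs. *IEICE Transactions on Fundamentals* E100-A(11):2470–2486.

Waudby-Smith, I., and Ramdas, A. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86(1):1–27.

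Xia, Y.; Li, H.; Qin, T.; Yu, N.; and Liu, T.-Y. 2015. Thompson sampling for budgeted multi-armed bandits. In *IJCAI*.

Zimmert, J., and Seldin, Y. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research* 22(28):1–49.
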